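# Optimal Reductions between Learning and Optimizing Combinatorial Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial function must often be optimized using only samples of its values. Rosenfeld, Balkanski, Globerson and Singer (2018) related this task, in its distributional form (DOPS), to PMAC learning. Their reduction needs a very accurate optimizer, loses a factor in the approximation ratio, and depends on the range of the function. We give a characterization without these restrictions: a class is optimizable within a factor $\alpha$ exactly when it is *level-learnable* within the same factor. Any inverse-polynomial advantage over blind guessing suffices. If $d$ samples allow one to choose between two candidates with a small constant error, then $O(\frac m\epsilon(d\log\frac m\epsilon+\log\frac1\delta))$ samples allow one to choose among $m$ with error $\epsilon$. For functions with $K$ scales of values, $O(\frac1\epsilon(Kd\log\frac1\epsilon+\log\frac1\delta))$ samples suffice for PMAC learning. Both bounds are optimal in the worst case, up to absolute constants. We also remove the range condition for all submodular classes, and characterize DOPS by a shattering dimension for all classes of polynomial precision.

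## 1. Introduction

Submodular objectives, and set functions more generally, model many selection problems in machine learning. Usually the objective is unknown and has to be estimated from data. The PMAC model of Balcan & Harvey (2011) describes when such estimates can be accurate. Accuracy does not, however, guarantee a good global optimum: some learnable and optimizable classes admit no constant-factor optimization from samples (Balkanski et al., 2017).

Rosenfeld et al. (2018) therefore proposed to compete with the best of $m$ candidates drawn from the training distribution. A *selector* is a possibly randomized rule that picks a position $i$ in a tuple $\mathcal T=(S_1,\dots,S_m)$. Given $\alpha\ge1$, it *fails* if $\alpha f(S_i)<\max_jf(S_j)$.

**Definition 1** ($\alpha$-DOPS; Rosenfeld et al., 2018). *Let $\mathcal F$ be a class of functions $f:2^{[n]}\to\mathbb R_{\ge0}$. Let $M_{\rm DOPS}(m,\epsilon,\delta,\alpha)$ be the least $M$ for which some algorithm has the following property. For every $f\in\mathcal F$ and every distribution $\mathcal D$, given $M$ independent samples $(S,f(S))$ with $S\sim\mathcal D$, it returns with probability at least $1-\delta$ a selector that fails on $\mathcal T\sim\mathcal D^m$ with probability at most $\epsilon$. The class is in $\alpha$-DOPS if $M_{\rm DOPS}\le{\rm poly}(n,m,1/\epsilon,1/\delta)$.*

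Their main result consists of two reductions. An $\alpha$-PMAC learner with error about $\epsilon/m$ solves $\alpha$-DOPS. Conversely, if $\mu$ bounds the ratio between positive values of $f$, then for $c>1$ their proof gives

$$M_{\rm PMAC}(\epsilon,\delta,c\alpha)\le M_\mu+M_{\rm DOPS}\Big(2,\frac{\epsilon}{M_\mu},\frac{\delta}{M_\mu},\alpha\Big),\qquad M_\mu=\frac{8\log\mu}{\epsilon\log c}\Big(\frac1\epsilon+2\log\frac1\delta\Big).\tag{1}$$

To our knowledge, these remain the best general relations between the two models.

The first aim of this paper is an exact characterization. We show that $\alpha$-DOPS is equivalent to $\alpha$-*level learning*, a relaxation of PMAC that counts errors at one threshold at a time. No condition on the range is needed, and $\alpha$ is unchanged. PMAC itself cannot play this role: we show that neither $c$ nor $\mu$ can be dropped from (1). The equivalence also extends to very weak optimizers. For pairs, any constant failure probability below $1/4$ suffices, and $1/4$ does not.

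The second aim is to determine the cost of the reductions. Put

$$d_\alpha=1+M_{\rm DOPS}(2,\tfrac1{10},\tfrac1{10},\alpha).$$

Let $K_c\ge1$ be the least integer such that the positive values of each $f\in\mathcal F$ meet at most $K_c$ of the intervals $[c^i,c^{i+1})$, $i\in\mathbb Z$. Thus $K_c\le2+\log\mu/\log c$. We prove

$$M_{\rm DOPS}(m,\epsilon,\delta,\alpha)=O\Big(\frac m\epsilon\Big(d_\alpha\log\frac m\epsilon+\log\frac2\delta\Big)\Big),\tag{2}$$

$$M_{\rm PMAC}(\epsilon,\delta,c\alpha)=O\Big(\frac1\epsilon\Big(K_c\,d_\alpha\log\frac2\epsilon+\log\frac2\delta\Big)\Big),\tag{3}$$

together with matching lower bounds. For comparison, take a pairwise optimizer that needs $d/\epsilon$ samples for error $\epsilon$, and write $K=\log\mu/\log c$. Then (1) is of order $Kd/\epsilon^3$, whereas (3) is nearly linear in $1/\epsilon$. Passing from two candidates to $m$ through the earlier reductions costs order $Kd(m/\epsilon)^3$ samples and a factor $c$. Bound (2) is nearly linear in $m/\epsilon$ and involves neither $K$ nor $c$. Preserving $\alpha$ is not automatic, since with adversarial comparisons the best guarantee for selection is $\alpha^2$ (Ajtai et al., 2016).

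Several ingredients come from earlier work. Balcan et al. (2016) train classifiers at sampled landmark values in order to compare pairs, for classes approximated by powers of linear functions. Summing threshold classifiers is standard in ordinal regression (Li & Lin, 2006), and geometric buckets are used by Rosenfeld et al. (2018). Our boosting step (Schapire, 1990; Freund & Schapire, 1997) adapts the sampled boosting and stability idea of da Cunha et al. (2025). Its high-probability analysis follows Aden-Ali et al. (2023).

## 2. Distributional optimization and level learning

We first show that level learning suffices for optimization, and then that weak optimization suffices for level learning. The reduction to PMAC and the lower bounds follow. The reductions of Sections 2.1–2.3 run in polynomial time, given the assumed algorithm as a black box and unit-cost real arithmetic.

**Definition 2** (PMAC; Balcan & Harvey, 2011). *$M_{\rm PMAC}(\epsilon,\delta,\alpha)$ is the least number of samples from which some algorithm, for every $f\in\mathcal F$ and $\mathcal D$, finds with probability at least $1-\delta$ a function $\tilde f$ with*
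$$\Pr_{S\sim\mathcal D}[\tilde f(S)\le f(S)\le\alpha\tilde f(S)]\ge1-\epsilon.$$

**Definition 3** (Level learning). *The level error of $g:2^{[n]}\to\mathbb R_{\ge0}$ is*
$${\rm lev}(g)=\sup_{t\ge0}\Pr_{S\sim\mathcal D}[g(S)\le t<f(S)]+\sup_{t\ge0}\Pr_{S\sim\mathcal D}[\alpha f(S)<t\le g(S)].$$
*$M_{\rm LEV}(\epsilon,\delta,\alpha)$ is defined like $M_{\rm PMAC}$, with the requirement ${\rm lev}(g)\le\epsilon$.*

In either model, a class is *learnable* if its sample complexity is ${\rm poly}(n,1/\epsilon,1/\delta)$. For $g=\alpha\tilde f$, the PMAC error is what one obtains by letting $t$ depend on $S$. Hence $M_{\rm LEV}\le M_{\rm PMAC}$.

The *overall* failure probability of an algorithm is averaged over its sample and coins as well as the test input. The guarantee $\epsilon=\delta=1/10$ implies overall failure at most $1/5$. By Markov's inequality, it follows from overall failure at most $1/100$. Throughout, $m\ge2$.

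### 2.1. If $\mathcal F$ is level-learnable then $\mathcal F$ is in DOPS

A candidate matters only through its position relative to its best competitor. That competitor is independent of it, and so acts as a fixed threshold.

**Theorem 1.** *A selector that maximizes $g$ fails on $\mathcal T\sim\mathcal D^m$ with probability at most $m\cdot{\rm lev}(g)$. Hence*
$$M_{\rm DOPS}(m,\epsilon,\delta,\alpha)\le M_{\rm LEV}(\epsilon/m,\delta,\alpha).$$

*Proof.* Let $a_i=\max_{j\ne i}g(S_j)$ and $b_i=\max_{j\ne i}f(S_j)$. Both are independent of $S_i$. Therefore the event
$$E_i=\{g(S_i)\le a_i<f(S_i)\}\cup\{\alpha f(S_i)<b_i\le g(S_i)\}$$
has probability at most ${\rm lev}(g)$.

Suppose the selector picks $i$ and fails, and let $i^*$ maximize $f$. Then $i\ne i^*$, $a_{i^*}=g(S_i)$ and $b_i=f(S_{i^*})$. If $g(S_i)<f(S_{i^*})$, then $E_{i^*}$ occurs. Otherwise $E_i$ occurs. A union bound finishes the proof. □

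### 2.2. If $\mathcal F$ is weakly optimizable then $\mathcal F$ is level-learnable

Suppose $f$ is $\{0,1\}$-valued and vanishes with probability $q$. Blindly picking the first candidate then fails with probability $q-q^m$, which is at most

$$\varphi_m:=\max_{0\le q\le1}(q-q^m)=\Big(1-\frac1m\Big)m^{-1/(m-1)}.$$

An *$(m,k,\xi)$-weak optimizer*, where $\xi>0$, uses $k$ samples and has overall failure probability at most $\varphi_m-\xi$ on $m$ candidates, for every $f\in\mathcal F$ and $\mathcal D$. We have $\varphi_2=1/4$ and $\varphi_m\ge1-(1+\ln m)/m$. So success probability $(2+\ln m)/m$ already qualifies.

Call $S$ *high at $t$* if $f(S)\ge t$, and *low at $t$* if $\alpha f(S)<t$. For $s\ge1$ and $0<\gamma\le1/2$, an *$(s,\gamma)$-separator at $t$* is an algorithm with the following property. Let $f\in\mathcal F$, let $P$ be any distribution on high sets, and let $Q$ be any distribution on low sets. From $s$ labeled samples of each, the algorithm returns $h:2^{[n]}\to[-1,1]$ with

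$$\mathbb E\,[\mathbb E_Ph-\mathbb E_Qh]\ge2\gamma.$$

**Lemma 1.** *An $(m,k,\xi)$-weak optimizer yields a $(k+m,\xi/m)$-separator at every $t>0$. In particular, every class has a $(d_\alpha+1,1/40)$-separator at every $t>0$.*

*Proof.* Let $q$ attain the maximum defining $\varphi_m$. Train the optimizer on $\mathcal D=qQ+(1-q)P$. Choose a uniform position, fill the other positions with fresh draws from $\mathcal D$, and draw and fix the selector's coins. Set $h(S)=1$ if the chosen position is selected when it holds $S$, and $h(S)=-1$ otherwise.

Let $a$ and $b$ be the overall probabilities that $h(S)=1$ for $S\sim P$ and $S\sim Q$, respectively. On $\mathcal T\sim\mathcal D^m$, the selected set is high with probability $m(1-q)a$ and low with probability $mqb$. These probabilities sum to one. Selecting a low set is a failure unless all candidates are low, so
$$mqb\le q^m+\varphi_m-\xi=q-\xi.$$
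Thus $b\le(1-\xi)/m$ and $a\ge1/m$. It follows that $\mathbb E[\mathbb E_Ph-\mathbb E_Qh]=2(a-b)\ge2\xi/m$. For the last claim take $m=2$ and $\xi=1/4-1/5$. □

The next lemma, proved in Section 3.1, learns $f$ up to rounding to a given grid.

**Lemma 2.** *Let $0<t_1<\dots<t_J$ and $\rho(z)=|\{j:t_j\le z\}|$. Suppose there is an $(s,\gamma)$-separator at each $t_j$. Then*
$$O\Big(\frac1\epsilon\Big(Js\gamma^{-4}\log\frac2\epsilon+\log\frac2\delta\Big)\Big)$$
*samples suffice to find, with probability at least $1-\delta$, a map $\pi:2^{[n]}\to\{0,\dots,J\}$ with*
$$\Pr_{S\sim\mathcal D}[\rho(f(S))\le\pi(S)\le\rho(\alpha f(S))]\ge1-\epsilon.$$

We also use two standard inequalities. Let $X_r\in[0,1]$ be a finite adapted sequence with conditional means $\nu_r$. Each of

$$\sum_rX_r\le2\sum_r\nu_r+\ln\frac1\delta,\qquad\qquad\sum_r\nu_r\le2\sum_rX_r+2\ln\frac1\delta\tag{4}$$

holds with probability at least $1-\delta$. Indeed, $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum(X_r-2\nu_r)$ and $\exp\sum(\nu_r/2-X_r)$ are supermartingales.

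Applying Lemma 2 to a fine grid would cost a factor $J$. We instead apply it to each threshold separately, on the same sample. The resulting classifiers may contradict one another. The main step is to make them monotone while keeping the error at *every* threshold within a constant factor of their common bound.

**Theorem 2.** *If $\mathcal F$ has an $(s,\gamma)$-separator at every $t>0$, then*
$$M_{\rm LEV}(\epsilon,\delta,\alpha)=O\Big(\frac1\epsilon\Big(s\gamma^{-4}\log\frac2\epsilon+\log\frac2\delta\Big)\Big).$$

*Proof.* Put $\eta=\epsilon/41$. We use three independent batches of samples.

*Thresholds.* Draw $J_0=O(\eta^{-1}\log(2/(\eta\delta)))$ samples. By the $\epsilon$-net theorem for intervals (Blumer et al., 1989), with probability at least $1-\delta/4$, every interval containing no observed value has mass at most $\eta$ under the law of $f(S)$. Let $t_1<\dots<t_J$ be the positive observed values. If there are none, return $g=0$.

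*Classifiers.* For $p:2^{[n]}\to[0,1]$, let $L_j(p,S)$ equal $1-p(S)$ if $S$ is high at $t_j$, equal $p(S)$ if $S$ is low at $t_j$, and equal zero otherwise. Write $L_j(p)=\mathbb E_{\mathcal D}L_j(p,S)$.

Apply Lemma 2 to each single threshold $t_j$ on the second batch, with confidence parameter $\delta/(4J_0)$. With probability at least $1-\delta/4$, this gives $\{0,1\}$-valued functions $h_j$ with $L_j(h_j)\le\eta$ for all $j$. Fix such an outcome.

*Making the classifiers monotone.* Given weights $w_1,\dots,w_J>0$, put $W_j=\sum_{i\le j}w_i$ and $G=\sum_jw_jh_j$. Define
$$p_j^w(S)=\min\Big\{1,\max\Big\{0,\frac{G(S)-W_{j-1}}{w_j}\Big\}\Big\}.$$
Then $p^w_1\ge\dots\ge p^w_J$ pointwise. For $a=\rho(f(S))$ and $b=\rho(\alpha f(S))$,

$$\begin{aligned}\sum_jw_jL_j(p^w_j,S)&=(W_a-G(S))_++(G(S)-W_b)_+\\&\le\sum_{j\le a}w_j(1-h_j(S))+\sum_{j>b}w_jh_j(S)=\sum_jw_jL_j(h_j,S).\end{aligned}\tag{5}$$

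Let $\Lambda=\ln(4J_0/\delta)$ and $R=\lceil\Lambda/\eta\rceil$. Start with all weights equal to one. In round $r=1,\dots,R$, set $p_j^r=p_j^w$, draw a fresh sample $S_r$, and multiply each $w_j$ by $1+L_j(p^r_j,S_r)$.

By (5), each round multiplies the total weight by at most $1+\eta$ in conditional expectation. So with probability at least $1-\delta/4$, the final total is at most $e^{\eta R+\Lambda}$. Since $1+x\ge2^x$ on $[0,1]$, this implies
$$\sum_rL_j(p_j^r,S_r)\le2(\eta R+\Lambda)\qquad\text{for all }j.$$
Apply the second inequality in (4) to each $j$. Except with a further probability $\delta/4$,
$$\sum_rL_j(p^r_j)\le4(\eta R+\Lambda)+2\Lambda\le10\eta R\qquad\text{for all }j.$$
Let $\bar h_j$ be the indicator of $\frac1R\sum_rp^r_j\ge\frac12$. Then $\bar h_1\ge\dots\ge\bar h_J$ and $L_j(\bar h_j)\le20\eta$.

*The output.* Let $g(S)$ be the largest $t_j$ with $\bar h_j(S)=1$, or zero if there is none. Fix $t\ge0$.

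If $\alpha f(S)<t\le g(S)$, let $t_j$ be the least threshold that is at least $t$. Then $S$ is low at $t_j$ and $\bar h_j(S)=1$. As $j$ depends only on $t$, this has probability at most $20\eta$.

If $g(S)\le t<f(S)$, let $t_j$ be the least threshold exceeding $t$, or $\infty$ if there is none. Either $f(S)$ lies in $(t,t_j)$, which contains no observed value, or $S$ is high at $t_j$ and $\bar h_j(S)=0$. This has probability at most $21\eta$.

Hence ${\rm lev}(g)\le\epsilon$. Since $\Lambda=O(\log(2/(\eta\delta)))$, all three batches fit within the stated bound. □

**Theorem 3** (Characterization). *Every class satisfies (2) for every $\alpha\ge1$. Moreover, the following are equivalent:*

1. *$\mathcal F$ is in $\alpha$-DOPS.*
2. *$d_\alpha\le{\rm poly}(n)$.*
3. *$\mathcal F$ has an $(m,k,\xi)$-weak optimizer for some $m,k,1/\xi\le{\rm poly}(n)$.*
4. *$\mathcal F$ is $\alpha$-level-learnable.*

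*Proof.* Lemma 1, Theorem 2 and Theorem 1 together give (2). They also give $3\Rightarrow4\Rightarrow1$. The implications $1\Rightarrow2\Rightarrow3$ follow from the definitions. □

The threshold $\varphi_m$ is sharp for every $m$. The class of all $\{0,1\}$-valued functions attains it without samples, and by Theorem 8 below this class is not in $\alpha$-DOPS for any $\alpha$.

### 2.3. If $\mathcal F$ is in DOPS and has few scales then $\mathcal F$ is PMAC-learnable

**Theorem 4.** *Every class satisfies (3) for all $\alpha\ge1$ and $c>1$.*

*Proof.* Draw $O((K_c+\log(2/\delta))/\epsilon)$ samples. Call an interval $[c^i,c^{i+1})$ *seen* if it contains an observed value. There are at most $2^{K_c}$ collections of intervals that meet the range of $f$. By a union bound, with probability at least $1-\delta/2$ every such collection of mass above $\epsilon/2$ is hit. The unseen intervals then have total mass at most $\epsilon/2$.

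Let $t_1<\dots<t_J$ be the left endpoints of the seen intervals, so $J\le K_c$, and put $t_0=0$. Apply Lemma 1 and Lemma 2 to fresh samples, with parameters $\epsilon/2$ and $\delta/2$. (If $J=0$, take $\pi=0$.) Return $\tilde f(S)=t_{\pi(S)}/\alpha$.

Suppose $\rho(f(S))\le\pi(S)\le\rho(\alpha f(S))$. If $f(S)=0$, then $\tilde f(S)=0$. If $f(S)$ lies in a seen interval, then $f(S)/c<t_{\pi(S)}\le\alpha f(S)$. In both cases $\tilde f(S)\le f(S)\le c\alpha\tilde f(S)$. □

### 2.4. The reductions are optimal

**Theorem 5.** *There are absolute constants $d_0,C,\epsilon_0>0$ such that the following hold for all $\alpha\ge1$, $c>1$ and $0<\epsilon,\delta\le\epsilon_0$, and all integers $d\ge d_0$, $m\ge2$, $K\ge3$.*

*(a) If $n\ge C\log(dm/\epsilon)$, some class has $d_\alpha\le d$ and*
$$M_{\rm DOPS}(m,\epsilon,\delta,\alpha)=\Omega\Big(\frac m\epsilon\Big(d\log\frac m\epsilon+\log\frac1\delta\Big)\Big).$$

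*(b) If $n\ge C\log(dK/\epsilon)$, some class has $d_\alpha\le d$, $K_c\le K$, $\mu\le\alpha c^K$ and*
$$M_{\rm PMAC}(\epsilon,\delta,c\alpha)=\Omega\Big(\frac1\epsilon\Big(Kd\log\frac1\epsilon+\log\frac1\delta\Big)\Big).$$

The proof is in Appendix A. In the hard classes, a few samples give a constant advantage under every distribution. Yet when valuable sets are rare, each valuable sample can only halve the collection of suspects.

Take $d=d_0$, $\epsilon=\delta=\epsilon_0$ and $K=2^{\Omega(n)}$ in part (b). By Theorem 3 the class is in $\alpha$-DOPS, but it is not $c\alpha$-PMAC-learnable. So some condition on the range is necessary, however large $c$ is. Choosing $c=2^{1/K}$ gives a class with $\mu\le2\alpha$ that is in $\alpha$-DOPS and is not $\alpha$-PMAC-learnable. So some loss in the ratio is necessary too.

Rosenfeld et al. (2018, Theorem 2) exhibit one family whose sample complexity grows linearly with $m$. In fact every class with $d_\alpha$ above an absolute constant has this property.

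**Theorem 6.** *For every class, every $\epsilon\le120^{-2}$ and every $\delta\le1/400$,*
$$M_{\rm DOPS}(m,\epsilon,\delta,\alpha)\ge\frac{m\,(d_\alpha-801)}{24000\sqrt\epsilon}.$$

*Proof.* From an algorithm for $m$ candidates that uses $M$ samples, we build one for pairs. Draw 800 samples from $\mathcal D$ and let $S_0$ have the least value among them. Put $q=60\sqrt\epsilon/m$. Let $\mathcal D'$ draw from $\mathcal D$ with probability $q$ and return $S_0$ otherwise. Train the given algorithm on $\mathcal D'$, giving up if this needs more than $400qM$ draws from $\mathcal D$. We give up with probability at most $1/400$.

Given a test pair, place it in two distinct random positions and fill the others with $S_0$. If the selector picks a member of the pair, return that member. Otherwise return the first member.

This tuple has the law $(\mathcal D')^m$ conditioned on exactly two entries being drawn from $\mathcal D$. As $mq\le1/2$, that event has probability
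$$\binom m2q^2(1-q)^{m-2}\ge\frac{m^2q^2}8=450\epsilon.$$
So the selector fails on our tuple with overall probability at most $\delta+1/450$. By exchangeability, both test values are at least $f(S_0)$ except with probability $2/802$. If they are, and the selector succeeds, then our answer succeeds.

The overall failure probability is at most $1/100$. Hence $d_\alpha\le801+400qM$. □

Thus, for small fixed $\epsilon,\delta$, every class with $d_\alpha\ge1602$ has sample complexity between $\Omega(md_\alpha)$ and $O(md_\alpha\log m)$.

The exponent of $\epsilon$ in Theorem 6 cannot be raised. Consider the $\{0,1\}$-valued functions supported on $k$ fixed sets, for which $d_\alpha=\Theta(k)$ by Theorem 8. Prefer a candidate already seen to have value one, and next an unseen candidate among the $k$ sets. Failure requires two candidates of the latter kind. It therefore suffices that their mass be at most $\sqrt\epsilon/m$. By the union bound used in Theorem 4, this takes $O(m(k+\log(1/\delta))/\sqrt\epsilon)$ samples.

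## 3. Learning from a weak optimizer

This section gives the algorithm behind Lemma 2. It then applies the results to two broad families of classes.

### 3.1. Algorithm

The algorithm runs a binary search over the thresholds, with a boosted classifier at each node. Nodes near the root are few, so they can be trained for longer. This avoids a factor $\log J$.

Put $\lambda=\gamma^2/4$ and $H=\lceil\log_2(J+1)\rceil$. Let $y_j(S)=1$ if $S$ is high at $t_j$, and $y_j(S)=-1$ if it is low at $t_j$.

**Algorithm 1** (input: a labeled sample, thresholds $t_1,\dots,t_J$, and $\eta\in(0,1)$)

1. Build a binary search tree with internal nodes $1,\dots,J$ at depths less than $H$, and leaves $0,\dots,J$. A set $S$ at node $j$ moves right if $G_j(S)>0$, and left otherwise.
2. Process the nodes from the root down. At a node $j$ of depth $\ell$, start with $G_j=0$ and repeat the following $R_\ell=\lceil\lambda^{-2}\ln(2^{H-\ell}/\eta)\rceil$ times.
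   - Give weight $e^{-y_j(S)G_j(S)}$ to each example that reaches $j$ and is high or low at $t_j$. Give weight zero to the rest.
   - Draw one example, then $s$ high examples, then $s$ low examples, independently and proportionally to weight. A draw from a group of total weight zero returns $\bot$.
   - Let $y_0$ be the label $y_j$ of the first draw, or zero if it is $\bot$. Let $h$ be the separator's output on the other draws, or zero if any is $\bot$.
   - Add $\lambda((1-\gamma)y_0+\gamma h)$ to $G_j$.
3. Return the map $\pi$ that sends each set to the leaf it reaches.

*Proof of Lemma 2.* Say that $\pi$ *errs* on $S$ if $\pi(S)\notin[\rho(f(S)),\rho(\alpha f(S))]$. Set $\eta=\epsilon/16$.

*Training error.* Fix a sample of size $u$. Consider a round at node $j$ with total weight $Z>0$, and let $\mathbb E_w$ denote the weighted average. Put $\beta=\mathbb E_wy_j$, so that $\mathbb E\,\mathbb E_w[y_jy_0]=\beta^2$. If both labels have positive weight, let $P$ and $Q$ be their weighted distributions. Then
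$$\mathbb E_w[y_jh]=\tfrac12(\mathbb E_Ph-\mathbb E_Qh)+\tfrac\beta2(\mathbb E_Ph+\mathbb E_Qh)$$
has expectation at least $\gamma-|\beta|$. The same bound holds if one label is absent, since then $h=0$ and $|\beta|=1$. Thus $v=(1-\gamma)y_0+\gamma h$ satisfies $|v|\le1$ and
$$\mathbb E\,\mathbb E_w[y_jv]\ge\tfrac12\beta^2-\gamma|\beta|+\gamma^2\ge\tfrac12\gamma^2=2\lambda.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, the expected new total weight is at most $(1-\lambda^2)Z$.

A high example sent left, or a low example sent right, has final weight at least one. Each example reaches at most one node of depth $\ell$. So the expected number of examples misrouted at that depth is at most $ue^{-\lambda^2R_\ell}\le u\eta2^{\ell-H}$. These bounds sum to at most $\eta u$.

If $S$ ends at a leaf $i<\rho(f(S))$, it went left at node $i+1$, where it is high. If it ends at $i>\rho(\alpha f(S))$, it went right at node $i$, where it is low. Hence $\pi$ errs on at most $\eta u$ training examples in expectation.

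*Leaving one example out.* As $2^H\le2J$, the number of draws is at most
$$N_0=(2s+1)\sum_{\ell<H}2^\ell R_\ell=O\big(Js\gamma^{-4}\log(2/\eta)\big).$$
Fix the separator's coins, and call the sequence of drawn indices and symbols $\bot$ the *transcript*. The weight of an example depends only on that example and the earlier draws. The output depends only on the draws.

Consider a possible transcript that avoids example $i$. Deleting example $i$ leaves the numerator of each draw probability unchanged and cannot increase its denominator. A group of weight zero still has weight zero. So the transcript is at least as likely after the deletion, and it gives the same output. Writing $\pi^{-i}$ for the output after the deletion, we obtain
$$\Pr[\pi^{-i}\text{ errs on }S_i]\le\Pr[\pi\text{ errs on }S_i]+\Pr[i\text{ is drawn}].$$
Summing over $i$ gives

$$\sum_{i=1}^u\Pr[\pi^{-i}\text{ errs on }S_i]\le\eta u+N_0.\tag{6}$$

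*High probability.* We use the two-martingale argument of Aden-Ali et al. (2023). Draw $S_1,\dots,S_{2N}$ with $N$ odd. For $N<r\le2N$, let $\pi_r$ be the output on the first $r-1$ samples, using fresh randomness. Let $X_r$ indicate that $\pi_r$ errs on $S_r$.

Condition on the multiset $\{S_1,\dots,S_r\}$, on $S_{r+1},\dots,S_{2N}$, and on $X_{r+1},\dots,X_{2N}$. The algorithm ignores the order of its sample, so $S_r$ is still a uniform member of this multiset. By (6), the conditional mean of $X_r$ is at most $\eta+N_0/N$. These conditionings form a filtration as $r$ decreases. The first inequality in (4) gives, with probability at least $1-\delta/2$,
$$\sum_rX_r\le2\eta N+2N_0+\ln(2/\delta).$$

In increasing order of $r$, given the past and $\pi_r$, the mean of $X_r$ is the error probability ${\rm err}(\pi_r)$ under $\mathcal D$. By the second inequality in (4), except with a further probability $\delta/2$,
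$$\sum_r{\rm err}(\pi_r)\le4\eta N+4N_0+4\ln(2/\delta).$$
Return the pointwise median of the $\pi_r$. It errs only where at least half of them do, so its error is at most $8\eta+8(N_0+\ln(2/\delta))/N$. This is at most $\epsilon$ once $N\ge16(N_0+\ln(2/\delta))/\epsilon$. □

### 3.2. Submodular classes

For submodular functions $\mu$ can be arbitrarily large, but the number of scales cannot. The argument uses the construction by which Devanur et al. (2013) approximate submodular functions with directed cuts.

**Theorem 7.** *Every class of non-negative submodular functions, monotone or not, has $K_c\le2n^2(1+\log n/\log c)$. Hence if such a class is in $\alpha$-DOPS, it is $(1+n^{-a})\alpha$-PMAC-learnable for every constant $a>0$, regardless of its range.*

*Proof.* For $i\ne j$, let $A_{ij}$ minimize $f$ among sets that contain $i$ and omit $j$. Every $S\notin\{\emptyset,[n]\}$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}A_{ij}$. By submodularity and non-negativity, both $f(A\cup B)$ and $f(A\cap B)$ are at most $f(A)+f(B)$. So for $z=\max_{i\in S,j\notin S}f(A_{ij})$ we have $z\le f(S)\le n^2z$.

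Apart from $f(\emptyset)$ and $f([n])$, the positive values therefore lie in at most $n(n-1)$ intervals of ratio $n^2$. Each meets at most $2+2\log n/\log c$ of the intervals $[c^i,c^{i+1})$. This bounds $K_c$, and Theorem 4 gives the second claim. □

### 3.3. Classes of finite precision

Let $V_\alpha$ be the largest size of a family $X\subseteq2^{[n]}$ with the following property: for some $t>0$ and every $Y\subseteq X$, some $f_Y\in\mathcal F$ makes the members of $Y$ high at $t$ and the members of $X\setminus Y$ low at $t$. This is a multiplicative form of the $V_\gamma$-dimension of Alon et al. (1997).

**Theorem 8.** *Every class satisfies*
$$M_{\rm DOPS}(m,\epsilon,\delta,\alpha)=O\Big(\frac m\epsilon\Big(V_\alpha+\log\frac m{\epsilon\delta}\Big)\Big).$$
*If all its functions take values in a common set of at most $2^b$ numbers, then $V_\alpha=O(b\,d_\alpha)$. Thus, for $b\le{\rm poly}(n)$, the class is in $\alpha$-DOPS if and only if $V_\alpha\le{\rm poly}(n)$.*

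*Proof.* Aden-Ali et al. (2023) show that a class of partial binary concepts of VC dimension $V$ is learnable under realizable distributions, to error $\eta$ with confidence $1-\delta$, from $O((V+\log(2/\delta))/\eta)$ samples. At a fixed $t$, the labels high and low form such a class with $V\le V_\alpha$. To obtain a realizable distribution, replace samples that are neither high nor low by a dummy point that every concept labels low. Use this learner for the second batch in Theorem 2. Theorem 1 then gives the upper bound.

For the converse, let $X$ and $t$ witness $V_\alpha$. Choose $Y\subseteq X$ uniformly, and let $\mathcal D$ be uniform on $X$. By Lemmas 1 and 2, $M=O(d_\alpha)$ samples of $f_Y$ predict membership in $Y$ with overall error at most $1/4$. Let $H_2$ be the binary entropy. By subadditivity of entropy and concavity of $H_2$, the predictions have mutual information at least $(1-H_2(1/4))V_\alpha$ with $Y$. The sampled sets and the coins are independent of $Y$, and the labels carry at most $Mb$ bits. Hence $V_\alpha=O(Mb)$. □

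## 4. Conclusions

Distributional optimization is equivalent to level learning, with the same ratio and for arbitrary ranges. The cost of choosing between two candidates with small constant error controls the cost of every larger selection problem. Together with the number of scales, it also controls PMAC learning, and both conversions are optimal in the worst case.

Two questions remain. The classes in Theorem 5 are not submodular, so better conversions may exist for submodular classes. Also, for an individual class the dependence on $\epsilon$ lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}\log(1/\epsilon)$. Both extremes occur, and we do not know which property of the class determines the rate.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023. arXiv:2304.09167.

Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016. arXiv:1501.02911.

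Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

Balcan, M.-F. and Harvey, N. Learning submodular functions. *STOC*, 2011.

Balcan, M.-F., Vitercik, E., and White, C. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016. arXiv:1605.09227.

Balkanski, E., Rubinstein, A., and Singer, Y. The limitations of optimization from samples. *STOC*, 2017.

Bartlett, P., Long, P., and Williamson, R. Fat-shattering and the learnability of real-valued functions. *Journal of Computer and System Sciences*, 1996.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

da Cunha, A., Larsen, K. G., and Ritzert, M. Boosting, voting classifiers and randomized sample compression schemes. *ALT*, 2025. arXiv:2402.02976.

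Devanur, N., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. On the approximation of submodular functions. arXiv:1304.4948, 2013.

Freund, Y. and Schapire, R. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

Li, L. and Lin, H.-T. Ordinal regression by extended binary classification. *NIPS*, 2006.

Rosenfeld, N., Balkanski, E., Globerson, A., and Singer, Y. Learning to optimize combinatorial functions. *ICML*, PMLR 80:4374–4383, 2018.

Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.

# Appendix

## A. Deferred analysis from Section 2

We prove Theorem 5. The construction stores information in the low-order digits of values. That exact real labels can carry such information was observed by Bartlett et al. (1996).

### A.1. Blocks

A *block* is a family of sets, whose members we call points. A *configuration* on a block consists of types $\tau(x)\in\{0,1\}$ and entries $\sigma(x,y)$ such that:

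- if both points have type 1, including when $x=y$, then $\sigma(x,y)=1$;
- if their types differ, then $\sigma(x,y)=\sigma(y,x)\in\{\pm1\}$;
- if both have type 0, then $\sigma(x,y)=-\sigma(y,x)$, and this entry is $\pm1$ when $x\ne y$.

The *record* of $x$ is $(\tau(x),\sigma(x,\cdot))$.

**Lemma 3.** *There is an absolute constant $s_0$ such that, for every configuration and every distribution on a block, the records of $s_0$ samples suffice to predict the type of a fresh sample with overall error at most $1/400$.*

*Proof.* Encode records injectively by numbers, in $[1,2)$ for type 0 and in $[2,3)$ for type 1. With ratio $1$ and threshold $2$, high and low mean type 1 and type 0.

Given $x\sim P$ and $y\sim Q$, return $h=\frac12(\sigma(x,\cdot)+\sigma(y,\cdot))$. Put $\theta=\mathbb E_{P\times Q}\,\sigma$. Then $\mathbb E\,\mathbb E_Ph=(1+\theta)/2$. Antisymmetry gives $\mathbb E\,\mathbb E_Qh=\theta/2$. So this is a $(1,1/4)$-separator. The proof of Lemma 2 applies to any domain, and we use it with $J=1$ and $\epsilon=\delta=1/800$. □

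Take $B$ disjoint blocks of equal size. Let $X$ be their union and $U$ the uniform distribution on $X$. For $h:X\to[0,1]$, define
$${\rm TP}(h)=\mathbb E_U[h\tau],\qquad{\rm FP}(h)=\mathbb E_U[h(1-\tau)].$$
In a *$p$-random configuration*, each point independently has type 1 with probability $p$. Each unordered pair of distinct points in a block, unless both have type 1, then receives an independent uniform sign that determines its two entries.

**Lemma 4.** *Let $\kappa=10^{-6}$, $0<p\le\kappa$, $M\le\kappa B\ln(1/p)/p$ and $|X|\ge(M+1)/(\kappa p)$. Suppose an algorithm sees $M$ samples from $U$ with their records in a $p$-random configuration, and returns $h$. With probability at least $1/2$, both of the following hold:*

- *$\mathbb E_U\tau\ge p/2$;*
- *${\rm FP}(h)>p$ or ${\rm TP}(h)<p/50$.*

*Proof.* Let $h'=h$ if $\mathbb E_Uh\le3p$, and $h'=0$ otherwise.

Condition on the sampled points and their types. For an unsampled $x$, consider $\tau(x)$ together with the entries $\sigma(z,x)$ for sampled $z$ in its block. These collections are independent for different $x$, and independent of the entries between sampled points. Let $r$ be the number of distinct sampled type-1 points in the block of $x$. If $\tau(x)=0$, all the entries $\sigma(z,x)$ are independent and uniform. If $\tau(x)=1$, then $r$ specified entries equal one and the rest are independent and uniform. So the posterior probability that $\tau(x)=1$ is at most
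$$\frac{p2^r}{p2^r+1-p}\le p2^r.$$

Put $r_0=\frac12\log_2(1/p)$. We split $\mathbb E\,{\rm TP}(h')$ into three parts.

- Sampled points contribute at most $M/|X|\le\kappa p$.
- Unsampled points with $r\le r_0$ contribute at most $3p\sqrt p$.
- Unsampled points with $r>r_0$ contribute at most $p\Pr[r>r_0]$. As $\mathbb Er\le Mp/B$, this is at most $2\kappa p$.

The sum is at most $6\sqrt\kappa\,p$, so $\Pr[{\rm TP}(h')\ge p/50]\le0.3$. By Chebyshev's inequality, $|\mathbb E_U\tau-p|>p/2$ with probability at most $4/(p|X|)\le4\kappa$. Outside these two events, ${\rm FP}(h)\le p$ implies $h'=h$, and hence ${\rm TP}(h)<p/50$. □

### A.2. The two classes

Set $d_0=400s_0+1$, $k=\lfloor(d-1)/(400s_0)\rfloor$ and $J=\lfloor K/3\rfloor$. Then $k=\Omega(d)$ and $J=\Omega(K)$. Use $B=k$ blocks for part (a) and $B=Jk$ blocks for part (b). Each block consists of $\lfloor(2^n-1)/B\rfloor$ nonempty sets. The remaining sets, which include $\emptyset$, are *anchors*.

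Number all sets from $0$ to $2^n-1$, and encode records injectively by numbers in $[0,1)$. For $x\in X$ put
$$u(x)=2^{-n}\big(\text{number of }x+\text{code of its record}\big)\in[0,1).$$
This quantity determines the record of $x$. In every configuration, it increases with the number of $x$. Each class has one function for each choice of configurations on its blocks.

**Class $\mathcal F_a$.** Type-0 points have value $1+u(x)$, anchors have value $2\alpha$, and type-1 points have value $\alpha^2(3+u(x))$. Successive categories differ by a factor greater than $\alpha$.

**Class $\mathcal F_b$.** Divide the blocks into tiers $1,\dots,J$ of $k$ blocks each. In tier $j$, type-0 points have value $c^{2j+u(x)/4}$ and type-1 points have value $\alpha c^{2j+3/2+u(x)/4}$. Anchors form tier $0$ and have value $c^2$. Then $K_c\le3J\le K$ and $\mu\le\alpha c^{2J}\le\alpha c^K$.

We check that both classes have $d_\alpha\le d$. Take $M=400ks_0$ samples. In each block, predict types by applying Lemma 3 to the first $s_0$ samples that land there. By exchangeability, the probability that a fresh sample lands in a given block while that block has fewer than $s_0$ training samples is at most $s_0/(M+1)$. So for $k$ blocks of total mass $q$, a fresh sample lands in them and is mispredicted with overall probability at most $(q+1)/400\le1/200$.

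For $\mathcal F_a$, compare two candidates by predicted category and then by number. This succeeds if both predictions are right, so the overall failure probability is at most $1/100$.

For $\mathcal F_b$, choose the higher tier when the tiers differ. This never fails, because values in tier $j\ge1$ are at least $c^{2j}$ and values in lower tiers are at most $\alpha c^{2j}$. Within a tier, compare by predicted type and then by number. If tier $j$ has mass $q_j$, the overall failure probability is at most $\sum_j2q_j/200\le1/100$.

In both cases $d_\alpha\le M+1\le d$.

### A.3. The lower bounds

Below, a sufficiently small $\epsilon_0$ ensures $p\le\kappa$. A sufficiently large $C$ ensures the condition on $|X|$ in Lemma 4 whenever $M\le\kappa B\ln(1/p)/p$.

*The first term in (a).* Put $p=64\epsilon/m$. Let $\mathcal D$ return $\emptyset$ with probability $1/2$ and draw from $U$ otherwise. Suppose a DOPS algorithm uses $M\le\kappa k\ln(1/p)/p$ samples. Its input can be simulated from $M$ samples of $U$ with their records.

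Given its selector, define $h(x)$ as follows. Place $x$ in a uniform position and fill the other positions from $\mathcal D$. Let $h(x)$ be the probability that the position of $x$ is selected and the tuple contains $\emptyset$. Computing $h$ requires no further knowledge of $f$.

Suppose the selector fails with probability at most $\epsilon$, and that $\mathbb E_U\tau\ge p/2$. Selecting a type-0 point in the presence of $\emptyset$ is a failure. Hence $\frac m2{\rm FP}(h)\le\epsilon$, and so ${\rm FP}(h)\le p$. The tuple contains both $\emptyset$ and a type-1 point with probability at least
$$\tfrac12\big(1-(1-p/4)^{m-1}\big)\ge\frac{mp}{32}=2\epsilon.$$
On this event, success requires selecting a type-1 point. Hence $\frac m2{\rm TP}(h)\ge\epsilon$, that is, ${\rm TP}(h)\ge p/32$.

So the DOPS guarantee is incompatible with the event in Lemma 4. Their probabilities are at least $1-\delta>1/2$ and at least $1/2$, a contradiction. Therefore $M=\Omega(d\frac m\epsilon\log\frac m\epsilon)$.

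*The first term in (b).* Put $p=4\epsilon$ and $\mathcal D=U$. Given $\tilde f$, define $h(x)=\mathbf 1[\tilde f(x)\ge c^{2j+1/2}]$ on tier $j$. Wherever $\tilde f\le f\le c\alpha\tilde f$, we have $h=\tau$. If the PMAC error is at most $\epsilon$ and $\mathbb E_U\tau\ge p/2$, then ${\rm FP}(h)\le p$ and ${\rm TP}(h)\ge p/4$. As before, Lemma 4 forces
$$M>\frac{\kappa Jk\ln(1/p)}p=\Omega\Big(\frac{Kd}\epsilon\log\frac1\epsilon\Big).$$

*The confidence terms.* Fix $x\in X$, and functions $f_0,f_1$ in which $x$ has type 0 and type 1, respectively. Put mass $\eta$ on $x$ and the remaining mass on $\emptyset$.

In (a), take $\eta=32\epsilon/m$. The tuple contains both sets with probability at least $m\eta/8=4\epsilon$, and on such a tuple each choice fails for $f_0$ or for $f_1$. In (b), take $\eta=2\epsilon$. No prediction at $x$ is valid for both functions.

In either case, every output has error greater than $\epsilon$ for one of the two functions. With probability $(1-\eta)^M$ the sample omits $x$, and then it is the same under both. Hence $(1-\eta)^M\le2\delta$, which gives $M=\Omega(\eta^{-1}\log(1/\delta))$.

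Taking the larger of the two lower bounds in each part proves Theorem 5. □
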